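# Bandwidth selection via fixed points: what the Improved Sheather–Jones rule estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Improved Sheather–Jones (ISJ) rule of Botev, Grotowski and Kroese replaces the normal reference in a plug-in bandwidth selector by a fixed-point equation. We ask what this equation estimates. It is not the optimal bandwidth: at every smooth density the rule is off by an explicit constant factor, and it fluctuates at the cross-validation rate $N^{-1/10}$. On the other hand, its integrated squared error is within a universal factor of the best possible, uniformly over all square-integrable densities. Both facts follow from a distribution-free ratio theorem that holds at all bandwidths at once. For the Gaussian kernel, this theorem also removes the boundedness assumption from Stone's theorem on cross-validation and makes it uniform in the density, with a rate that is optimal up to a logarithm.

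## 1. Introduction

The accuracy of a kernel density estimator depends mainly on its bandwidth. Plug-in selectors such as that of Sheather and Jones [19] estimate the optimal bandwidth through a chain of pilot bandwidths, and they start the chain from a normal model. Botev, Grotowski and Kroese [1] dispense with the model by feeding the output of the chain back into its start. The resulting ISJ rule is widely used, but as far as we know the evidence for it is entirely numerical. Existing theory leaves three matters open.

First, the pilots of a plug-in rule are meant to be of larger order than the final bandwidth. Iterative rules enforce this by inflating the pilot [5]. The ISJ loop has no inflation that grows with the sample size, and in this respect it resembles the early iteration of Scott, Tapia and Thompson [17]. It is therefore unclear whether it estimates the optimal bandwidth at all.

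Second, the main claim made for ISJ is reliability. Normal reference rules can be made arbitrarily bad by pulling two modes apart [4], and in the simulations of [1] ISJ escapes this failure. A theorem to that effect has to be uniform in the density.

Third, the available guarantees in squared error are not uniform in this sense. Stone [21] proved that least squares cross-validation is asymptotically optimal at each fixed *bounded* density; see also [16, 22]. The later oracle inequalities [7, 14] prescribe a range of bandwidths and have remainders that depend on $\|f\|_\infty$. For densities with sufficiently strong poles, cross-validation is not even consistent [3].

We address all three matters. Let $\hat t$ be the squared ISJ bandwidth with the recommended five stages, and let $t_*$ be the asymptotically optimal value. The main results are as follows.

1. For every density with $\|f''\|<\infty$, we have $\hat t/t_*\to0.9628\ldots$ almost surely. With one more derivative, the fluctuations are Gaussian of order $N^{-1/10}$. The original Sheather–Jones rule has relative error of order $N^{-5/14}$ at sufficiently smooth densities.
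2. Once $N$ exceeds an absolute constant, the integrated squared error of ISJ is, with high probability, at most 11 times that of the best bandwidth for the sample. This holds for every $f\in L^2(\mathbb R)$.
3. For cross-validation the factor 11 can be replaced by $1+CN^{-1/10}\log N$, with $C$ independent of $f$. No selector improves the exponent $1/10$ in mean integrated squared error.

Section 2 fixes notation, and Section 3 rewrites the ISJ equation as a threshold on signal-to-noise ratios. Section 4 states the ratio theorem. Sections 5 and 6 apply it to ISJ and to cross-validation. The longer proofs are in the appendices.

## 2. Background

Let $X_1,\ldots,X_N$ be independent with distribution $F$ and characteristic function $\varphi$. Write $\phi_t$ for the $\mathsf N(0,t)$ density and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. The Gaussian kernel estimator with bandwidth $\sqrt t$ is $\hat f_t=N^{-1}\sum_i\phi_t(\cdot-X_i)$, and its mean is $f_t=\phi_t*F$. For $j\ge0$ put

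$$
\hat\psi_j(t)=\|\hat f_t^{(j)}\|^2,\qquad
\psi_j(t)=\|f_t^{(j)}\|^2=\frac1{2\pi}\int\omega^{2j}e^{-t\omega^2}|\varphi(\omega)|^2d\omega,
$$

and $d_j(t)=\|\phi_t^{(j)}\|^2=\Gamma(j+\frac12)/(2\pi t^{j+1/2})$. These functions are strictly decreasing, and $\hat\psi_j'=-\hat\psi_{j+1}$, with the same relation for $\psi_j$ and $d_j$. We normalize by the noise level $d_j/N$:

$$
S_j(t)=\frac{N\psi_j(t)}{d_j(t)},\qquad
P_j(t)=\frac{N\hat\psi_j(t)}{d_j(t)}=\frac1N\sum_{i,k}K_j\Big(\frac{X_i-X_k}{\sqrt t}\Big). \tag{1}
$$

Here $K_j(x)=\Gamma(j+\frac12)^{-1}\int\omega^{2j}e^{-\omega^2}\cos(\omega x)\,d\omega$, so $K_j(0)=1$ and $\mathbb EP_j=1+(1-1/N)S_j$.

The ISJ rule with $l\ge2$ stages [1, Algorithm 1] uses the increasing maps

$$
\gamma_j(t)=\left(\frac{1+2^{-j-1/2}}3\,\frac{1\cdot3\cdots(2j-1)}{N\sqrt{\pi/2}\;\hat\psi_{j+1}(t)}\right)^{2/(2j+3)},
\qquad T=\xi\,\gamma_1\circ\cdots\circ\gamma_l,
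$$

where $\xi=((6\sqrt2-3)/7)^{2/5}$. It iterates $T$ from a value near zero. We define $\hat t$ as the smallest positive solution of $T(t)=t$. Proposition 1 shows that this is the limit of the iteration. We do not consider the binning used in software.

When $F$ has a density $f\in L^2$, let $\operatorname{ISE}(t)=\|\hat f_t-f\|^2$ and $\operatorname{MISE}(t)=\mathbb E\operatorname{ISE}(t)$. Put

$$
B(t)=\|f_t-f\|^2,\qquad V(t)=\frac{d_0(t)}N=\frac1{2N\sqrt{\pi t}},\qquad M=B+V.
$$

Then $\operatorname{MISE}=M-\psi_0/N$. If $\|f''\|<\infty$, the minimizer of the MISE is asymptotic to $t_*=(2N\sqrt\pi\|f''\|^2)^{-2/5}$.

**Lemma 1.** *Let $f\in L^2$, $\lambda\ge1$ and $j\ge2$. Then:*

1. $B(t)\le B(\lambda t)\le\lambda^2B(t)$.
2. $B'(t)=\int_{t/2}^tS_2(u)V''(u)\,du$, *and* $\int_{t/2}^tV''(u)\,du=(2^{3/2}-1)|V'(t)|$.
3. $B(2t)\ge j^{-1/2}S_j(t)V(t)$. *In particular,* $S_2V\le6B$.

*Proof.* We have $B(t)=(2\pi)^{-1}\int(1-e^{-t\omega^2/2})^2|\varphi|^2d\omega$. Part 1 holds because $1-e^{-u}$ is increasing and concave. For part 2, the $t$-derivative of $(1-e^{-t\omega^2/2})^2$ is $\int_{t/2}^t\omega^4e^{-u\omega^2}du$, and $\psi_2=S_2V''$.

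For part 3, use
$$(1-e^{-u})^2=2e^{-u}(\cosh u-1)\ge2e^{-u}u^j/j!.$$
For odd $j$, this follows by applying the arithmetic–geometric mean inequality to the terms of orders $j\pm1$. Hence
$$B(2t)\ge\frac{2t^j\psi_j(t)}{j!}=2\binom{2j}j4^{-j}S_j(t)V(t),$$
and $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$. ∎

## 3. The fixed-point equation

Put $w_j=2/(2j+1)$. Substituting (1) into the definition of $\gamma_j$ cancels the explicit factor $N$:

$$
\gamma_j(t)=c_j\,t\,P_{j+1}(t)^{-w_{j+1}},\qquad
c_j=\left(\frac{4(2^{j+1/2}+1)}{3(2j+1)}\right)^{2/(2j+3)}>1. \tag{2}
$$

Moreover, $(\xi c_1)^{5/2}=4/3$. The behavior of the rule is governed by four constants that depend only on $l$:

$$
b=c_2\cdots c_l,\qquad \zeta=\tfrac34b^{-5/2},\qquad \beta=\sum_{j=2}^{l+1}w_j,\qquad \theta=\zeta^{-2/(5\beta)}>1.
$$

For $l=5$ they are $b\approx2.331$, $\zeta\approx0.0904$, $\beta\approx1.244$ and $\theta\approx2.167$.

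Given $t$, define its *pilots* by $t_{l+1}=t$ and $t_j=\gamma_j(t_{j+1})$. From (2) we obtain two exact identities:

$$
\frac{T(t)}t=\prod_{j=2}^{l+1}\Big(\frac{\theta}{P_j(t_j)}\Big)^{w_j}, \tag{3}
$$

$$
T(t)^{-5/2}=2\sqrt\pi N\hat\psi_2(t_2)=\tfrac34\,t_2^{-5/2}P_2(t_2). \tag{4}
$$

Each $P_j$ is an average of the periodogram over a band of frequencies, scaled so that pure noise gives the value 1. By (3), ISJ stops when a geometric mean of these averages first reaches $\theta$. It is thus a relative of Chiu's periodogram cutoff [2].

**Proposition 1.** *Suppose that the $N\ge2$ observations are distinct.*

1. *The equation $T(t)=t$ has a positive solution if and only if $N>\theta$. In that case there is a smallest one, $\hat t$, and the iteration converges to it from every point of $(0,\hat t)$.*
2. *For every $l$ there are samples with at least three positive solutions.*

*Proof.* We have $0<P_j<N$, with $P_j(0+)=1$ and $P_j(\infty)=N$. By (2) and (3), $T(t)/t$ tends to $\theta^\beta>1$ at zero and to $(\theta/N)^\beta$ at infinity, and it always exceeds the latter value. Since $T$ is continuous and increasing, part 1 follows.

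For part 2, fix an integer $m>\theta$ and first take $m$ copies of each of the points $1,\ldots,n$. As $n\to\infty$,
$$P_j(t)\to m\sum_{k\in\mathbb Z}K_j(k/\sqrt t).$$
For $j\ge1$ this limit tends to zero as $t\to\infty$, by Poisson summation and $\int K_j=0$. We can therefore choose $u$ and $n$ such that $P_j(u)<1$ for $2\le j\le l+1$. Then (2) and monotonicity give $T(u)>u$.

Since $P_j(0+)=m>\theta$, some $u'<u$ has $T(u')<u'$. Both strict inequalities survive a small perturbation that makes the observations distinct. The function $T(t)-t$ then takes the signs $+,-,+,-$ in that order. ∎

**Remark 1.** Since $c_j\to2$, we have $\log\theta\sim l\log2/\log l$. The equation therefore loses all its solutions when $l$ passes a threshold asymptotic to $\log_2N\cdot\log\log N$, whatever the distinct observations are.

**Remark 2.** For tied data, $P_j(0+)=N^{-1}\#\{(i,k):X_i=X_k\}$. If this mean multiplicity exceeds $\theta$, the iteration from a small starting value collapses to zero. Cross-validation has a similar threshold [20].

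## 4. Distribution-free analysis

The pilots are random, and without assumptions on $f$ they can lie anywhere in $(0,\infty)$. We therefore need to control $P_j$ at all bandwidths simultaneously.

Let $X,X'$ be independent with law $F$. For a bounded symmetric function $R(x,y)$, write $g_R(x)=\mathbb ER(x,X)$ and $\mathbb ER=\mathbb ER(X,X')$. Define

$$
\Lambda(R)=\sum_i\big(g_R(X_i)-\mathbb ER\big),\qquad
D(R)=\frac1N\sum_{i\ne k}\big(R(X_i,X_k)-g_R(X_i)-g_R(X_k)+\mathbb ER\big).
$$

Hoeffding's decomposition is

$$
U(R):=\frac1N\sum_{i\ne k}R(X_i,X_k)=(N-1)\mathbb ER+2(1-1/N)\Lambda(R)+D(R). \tag{5}
$$

Finally, let $r(t)=S_0(t)/N=\mathbb E\exp\{-(X-X')^2/(4t)\}$.

**Lemma 2.** *Let $L$ be an even Schwartz function, $R_t(x,y)=L((x-y)/\sqrt t)$ and $A>0$. There is $C=C(L,A)$ such that, for every $F$ and $N\ge2$, the following holds with probability at least $1-N^{-A}$. For all $t>0$,*

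$$
|D(R_t)|\le C\log N\,\big(\sqrt{r(t)}+N^{-1/4}\big),
$$

$$
|\Lambda(R_t)|\le C\log N\,\Big(\sqrt{N\,\mathbb Eg_{R_t}^2(X)}+\sqrt{r(t)}+N^{-1/4}\Big).
$$

The proof is in Appendix A. It leads to the theorem on which the rest of the paper depends.

**Theorem 1.** *Let $j\ge1$ and $A>0$. There is $C=C(j,A)$ such that the following hold for every $N\ge2$.*

1. *For every distribution $F$, with probability at least $1-N^{-A}$,*
$$\sup_{t>0}\Big|\frac{P_j(t)}{1+S_j(t)}-1\Big|\le CN^{-1/(4j+2)}\log N.$$
2. *For every density $f\in L^2$, with probability at least $1-N^{-A}$,*
$$\sup_{t>0}\Big|\frac{\operatorname{ISE}(t)}{M(t)}-1\Big|\le CN^{-1/10}\log N.$$
3. *For every density $f\in L^2$, $\ \sup_{t>0}|\operatorname{MISE}(t)/M(t)-1|\le CN^{-1/5}$.*

Appendix B contains the proof. Two comments may be useful.

First, the equivalence of ISE and MISE is classical for a fixed bounded density [15, 16, 21], and so is the use of (5). The new feature is that $C$ does not depend on $F$.

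Second, the reason for this uniformity is that a probability distribution cannot be concentrated and flat at the same time. The noise in $P_j(t)$ is large only if $F$ puts much mass in some interval of length $\sqrt t$. Since the total mass is one, $f_t$ must then have a large $j$th derivative, and the signal $S_j(t)$ outweighs the noise. Inequality (9) makes this precise and takes the place of a bound on $\|f\|_\infty$.

## 5. Performance of the ISJ bandwidth

### 5.1. Arbitrary densities

Put $\kappa=(2^{3/2}-1)(\zeta^{-1}-1)$, which exceeds 1 for $l\ge2$, and

$$
\rho_l=\max\Big\{\kappa^{4/5},\ \sqrt{2b},\ 1+\frac{\sqrt{(l+1)b}}{\theta-1}\Big\}.
$$

In particular, $\rho_5<10.3$.

**Theorem 2.** *Let $l\ge2$, $A>0$ and $\rho>\rho_l$. There is $N_0=N_0(l,A,\rho)$ such that, for all $N\ge N_0$ and all densities $f\in L^2$,*

$$
\mathbb P\Big\{\operatorname{ISE}(\hat t)\le\rho\,\inf_{t>0}\operatorname{ISE}(t)\Big\}\ge1-N^{-A}.
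$$

*Proof.* By Theorem 1 it suffices to bound $M(\hat t)/\inf M$ on the event that

$$
(1-\varepsilon)(1+S_j)\le P_j\le(1+\varepsilon)(1+S_j)\quad\text{on }(0,\infty),\qquad 2\le j\le l+1,
$$

where $\varepsilon=\varepsilon_N\to0$ does not depend on $f$. On this event, (2) shows that the pilots of any $t$ satisfy

$$
t_j\le b't\quad(2\le j\le l+1),\qquad b'=b(1-\varepsilon)^{-\beta}. \tag{6}
$$

*Comparison with $t\le\hat t$.* For every $u\le\hat t$ we have $T(u)\ge u$. Using (4), (6) and the monotonicity of $\hat\psi_2$,

$$
u^{-5/2}\ge2\sqrt\pi N\hat\psi_2(b'u)=\tfrac34(b'u)^{-5/2}P_2(b'u).
$$

Thus $S_2\le\zeta^{-1}-1+O(\varepsilon)$ on $(0,\hat t]$. By Lemma 1(2), $B'\le\kappa'|V'|$ on that interval, where $\kappa'=\kappa+O(\varepsilon)\ge1$.

Let $\lambda=\kappa'^{\,2/5}$. If $t\le\hat t\le\lambda t$, Lemma 1(1) gives $M(\hat t)\le\lambda^2M(t)$. If $\lambda t<\hat t$, integrating $B'$ over $[\lambda t,\hat t]$ gives

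$$
M(\hat t)\le B(\lambda t)+\kappa'V(\lambda t)\le\lambda^2B(t)+\kappa'\lambda^{-1/2}V(t)=\lambda^2M(t).
$$

*Comparison with $t\ge\hat t$.* Now $M(\hat t)\le B(t)+V(\hat t)$. If $t\le2b'\hat t$, then $V(\hat t)\le\sqrt{2b'}\,V(t)$, and so $M(\hat t)\le\sqrt{2b'}\,M(t)$.

Suppose instead that $t>2b'\hat t$. By (3), some pilot $t_j$ of $\hat t$ has $P_j(t_j)\ge\theta$. Since $t>2t_j$, Lemma 1(3) and (6) give

$$
B(t)\ge\frac{S_j(t_j)V(t_j)}{\sqrt j}\ge\frac{\theta/(1+\varepsilon)-1}{\sqrt{(l+1)b'}}\,V(\hat t).
$$

In every case $M(\hat t)\le(\rho_l+O(\varepsilon))M(t)$. ∎

Since $N_0$ does not depend on $f$, the density may change with $N$. No arrangement of distant modes, spikes or heavy tails can spoil the bound. In particular, ISJ passes the squared-error form of the bimodality test of [4].

The rule also adapts to smoothness below that assumed in its derivation. If $\int|\omega|^{2s}|\varphi|^2<\infty$ for some $s\in(0,2]$, then $B(t)=O(t^s)$, and $\operatorname{ISE}(\hat t)=O(N^{-2s/(2s+1)})$ almost surely.

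### 5.2. Smooth densities

Let $b_j=c_j\cdots c_l$ and $b_{l+1}=1$. Define

$$
t_\circ=(1-\zeta)^{2/5}t_*,\qquad H(x)=\sum_{j=2}^{l+1}w_jK_j\big(x/\sqrt{b_j}\big).
$$

**Theorem 3.** *Fix $l\ge2$.*

1. *If $\|f''\|<\infty$, then $\hat t/t_*\to(1-\zeta)^{2/5}<1$ almost surely.*
2. *If also $\|f'''\|<\infty$, then*
$$
t_\circ^{-1/4}\Big(\frac{\hat t}{t_\circ}-1\Big)\xrightarrow{\ d\ }\mathsf N\Big(0,\ \frac{2\zeta^2}{(1-\zeta)^2}\|f\|^2\|H\|^2\Big).
$$

*The variance is positive because $H(0)=\beta$, and $t_\circ^{1/4}\asymp N^{-1/10}$.*

The proof, in Appendix C, shows that all pilots are asymptotically fixed multiples of $\hat t$. Consequently, the stages intended to estimate $\|f^{(3)}\|^2,\ldots,\|f^{(l+1)}\|^2$ see only noise to first order. Their effect is to multiply $t$ by the constant $b$.

The rate $N^{-1/10}$ is that of cross-validation [9, 18] and of other rules whose pilot is proportional to the bandwidth [13]. The inconsistency itself costs very little: for $l=5$ it raises the limiting MISE by about $0.07\%$. This may explain why it is not apparent in the simulations of [1].

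### 5.3. The number of stages

It is reported in [1] that stages beyond the fifth make no practical difference. Theorem 3 supports this for smooth densities, since $\zeta\to0$ geometrically in $l$. A single jump in the density changes the picture.

**Proposition 2.** *Let $f$ be the standard exponential density. For each $l$, the ratio $\operatorname{ISE}(\hat t)/\inf_t\operatorname{ISE}(t)$ converges almost surely to a constant. As $l\to\infty$, this constant is of exact order $l^{(3\log2)/4}$.*

*Proof.* Here $|\varphi|^2=(1+\omega^2)^{-1}$, so $S_{j+1}(x/N)\to2x/(2j+1)$ uniformly for bounded $x>0$. By Theorem 1 and the Borel–Cantelli lemma, almost surely $N\gamma_j(x/N)/G_j(x)\to1$ uniformly for bounded $x>0$, where

$$
G_j(x)=c_jx\Big(1+\frac{2x}{2j+1}\Big)^{-2/(2j+3)}.
$$

Put $x_{l+1}=\tau$ and $x_j=G_j(x_{j+1})$. Each $G_j$ increases while $G_j(x)/x$ decreases strictly. Hence $\xi x_1/\tau$ decreases strictly from $\theta^\beta$ to 0. It equals 1 at a unique point $\tau_l$, and $N\hat t\to\tau_l$.

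As $t\to0$ we have $B(t)\sim(\sqrt2-1)\sqrt{t/\pi}$. By Theorem 1(2), the limiting ratio is therefore

$$
\tfrac12\Big(\sqrt{\tau_l/\tau^*}+\sqrt{\tau^*/\tau_l}\Big),\qquad\tau^*=(1+\sqrt2)/2.
$$

It remains to find the order of $\tau_l$. Since $G_j(1)\ge1$, all $x_j$ are at least 1 when $\tau\ge1$. Now sum the identities

$$
\frac{\log x_j}{2j+1}=\frac{\log x_{j+1}}{2j+3}+\frac{\log c_j}{2j+1}-\frac{2\log\big(x_{j+1}^{-1}+\frac2{2j+1}\big)}{(2j+1)(2j+3)},
$$

and use $\log c_j=\log2+O(j^{-1}\log(j+1))$. This gives, uniformly in $\tau\ge1$,

$$
\frac{\log x_1}3=\frac{\log\tau}{2l+3}+\frac{\log2}2\log l+O(1).
$$

For large $l$ it follows that $\tau_l>1$, and then that $\tau_l\asymp l^{(3\log2)/2}$. ∎

For $l=5$ the recursion gives $\tau_5\approx2.19$ and a ratio of about $1.045$. Additional stages reduce the bias in Theorem 3, but the constant in Theorem 2 must then grow without bound.

## 6. Removing the constant factor

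Consider the least squares cross-validation criterion

$$
\operatorname{CV}(t)=\|\hat f_t\|^2-\frac2{N(N-1)}\sum_{i\ne k}\phi_t(X_i-X_k).
$$

For distinct data it tends to $+\infty$ at zero and to zero from below at infinity. It therefore has a global minimizer $\hat t_{\rm CV}$ on $(0,\infty)$.

**Theorem 4.**

1. *For every $A>0$ there are $C$ and $N_0$ such that, for all $N\ge N_0$ and all densities $f\in L^2$,*
$$
\mathbb P\Big\{\operatorname{ISE}(\hat t_{\rm CV})\le(1+CN^{-1/10}\log N)\inf_{t>0}\operatorname{ISE}(t)\Big\}\ge1-N^{-A}.
$$
*The same holds with the function MISE in place of ISE.*
2. *There is $c>0$ such that, for all large $N$ and every selector $\tilde t$, some density $f\in L^2$ satisfies*
$$
\mathbb P\Big\{\operatorname{MISE}(\tilde t)\ge(1+cN^{-1/10})\inf_{t>0}\operatorname{MISE}(t)\Big\}\ge\tfrac14.
$$

*Proof.* Part 2 is proved in Appendix D. For part 1, let $e_j=\hat\psi_j-\mathbb E\hat\psi_j$. By Theorem 1(1) we may assume that
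$$|e_2|\le\varepsilon(1+S_2)V''=\varepsilon(V''+\psi_2)\quad\text{on }(0,\infty),$$
where $\varepsilon=CN^{-1/10}\log N$. Integrating twice from infinity gives $|e_0|\le\varepsilon(V+\psi_0)\le\varepsilon(N+1)V$.

We have $\operatorname{CV}(t)=\hat\psi_0(t)-\frac{2N}{N-1}\{\hat\psi_0(t/2)-V(t/2)\}$ and $\mathbb E\operatorname{CV}=\operatorname{MISE}-\|f\|^2$. With Theorem 1(3), this yields

$$
\operatorname{CV}(t)=M(t)-\|f\|^2+e(t)+O(\varepsilon M(t)),\qquad e(t)=e_0(t)-2e_0(t/2).
$$

Now $e'(t)=\int_{t/2}^te_2(u)\,du$, so Lemma 1(2) gives $|e'|\le\varepsilon(B'+2|V'|)$. Since $B$ and $V$ are monotone, for all $t,u>0$,

$$
\big|\operatorname{CV}(t)-\operatorname{CV}(u)-M(t)+M(u)\big|\le C\varepsilon\big(M(t)+M(u)\big). \tag{7}
$$

Taking $t=\hat t_{\rm CV}$ gives $(1-C\varepsilon)M(\hat t_{\rm CV})\le(1+C\varepsilon)\inf M$. Parts 2 and 3 of Theorem 1 finish the proof. ∎

With $A=2$, the Borel–Cantelli lemma gives Stone's almost sure optimality at every density for which the ISE is finite. Lower bounds of order $N^{-1/10}$ for the error in the *bandwidth* are due to Hall and Marron [10]. Part 2 concerns the excess *risk*, which at a fixed smooth density is of the order of the square of that error.

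Inequality (7) also shows that uniform reliability is compatible with a fast rate at smooth densities.

**Algorithm 1 (Safeguarded selector).**

1. Compute $\hat t_{\rm CV}$ and any other selector $\tilde t$.
2. If $\operatorname{CV}(\tilde t)-\operatorname{CV}(\hat t_{\rm CV})\le N^{-1/10}(\log N)^2\,V(\tilde t)$, return $\tilde t$. Otherwise return $\hat t_{\rm CV}$.

By (7) and $V\le M$, the output satisfies Theorem 4(1) with $(\log N)^2$ in place of $\log N$, whatever $\tilde t$ is.

Now fix $f$ with $\|f''\|<\infty$, and suppose that $\tilde t$ estimates the minimizer of the MISE with relative error $O_P(N^{-1/10})$. By Lemma 1(1) and Theorem 1(3), $M(\tilde t)\le(1+O_P(N^{-1/10}))\inf M$. Also $M(\tilde t)=O_P(V(\tilde t))$. By (7), the algorithm returns $\tilde t$ with probability tending to one. It therefore keeps the rate $N^{-5/14}$ of [19], or the rate $N^{-1/2}$ of [11], wherever those rates hold.

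## 7. Conclusions and future research

Closing the chain of pilots turns a plug-in rule into a threshold rule for the periodogram. ISJ thereby loses the consistency and the fast rate of its predecessor, and gains a guarantee that covers all square-integrable densities at once. The same analysis shows that cross-validation is uniformly optimal over that class.

Several questions remain. The constant $\rho_5$ is only an upper bound, and we have not determined the exact worst case. Nor have we tried to make the thresholds $N_0$ small enough for practical sample sizes. It would also be useful to extend Theorem 1 to bandwidth matrices, where the monotone bracketing of Appendix A is no longer available.

## Appendix A. Proof of Lemma 2

We use the exponential inequality for degenerate $U$-statistics of [6, 12] in the following weakened form. There is an absolute constant $C$ such that, for $|R|\le1$ and $u\ge1$,

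$$
\mathbb P\big\{|D(R)|>C\big(u\sqrt{\mathbb ER^2}+u^{3/2}N^{-1/2}+u^2N^{-1}\big)\big\}\le6e^{-u}.
$$

Take $u$ to be a large multiple of $\log N$, and apply Bernstein's inequality to $\Lambda$. For any deterministic family of $O(N^2)$ uniformly bounded kernels, it follows that with probability at least $1-N^{-A}$ every member satisfies

$$
|D(R)|\le C\log N\big(\sqrt{\mathbb ER^2}+N^{-1/4}\big),\qquad
|\Lambda(R)|\le C\log N\Big(\sqrt{N\mathbb Eg_R^2}+\|g_R\|_\infty\Big). \tag{8}
$$

Let $\bar L(x)=\int_{|x|}^\infty|L'|$ and $\bar R_t(x,y)=\bar L((x-y)/\sqrt t)$. Then
$$|R_t|\le\bar R_t\le C,\qquad |R_t-R_s|\le\bar R_t-\bar R_s\quad(s\le t).$$

Partition the line into intervals of length $\sqrt t$, with $F$-masses $p_n$. Then $\sum p_n^2\le e^{1/4}r(t)$. On the product of the $n$th and $n'$th intervals, $\bar R_t\le C(1+|n-n'|)^{-2}$. Hence

$$
\mathbb E\bar R_t\le Cr(t),\qquad\|g_{\bar R_t}\|_\infty\le C\max_np_n\le C\sqrt{r(t)}.
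$$

Extend all these quantities to $t\in[0,\infty]$ by taking limits. The function $\mathbb E\bar R_t+r(t)$ is continuous, nondecreasing and bounded by a constant. We can therefore choose $0=s_0<\cdots<s_m=\infty$, with $m\le CN^2$, so that it increases by at most $N^{-2}$ on each $[s_k,s_{k+1}]$. The grid depends on $F$, but the bound on its size does not.

Apply (8) to the kernels $R_{s_k}$ and $\Delta_k=\bar R_{s_{k+1}}-\bar R_{s_k}$. Fix $t\in[s_k,s_{k+1}]$ and write $\eta=(\sqrt{r(t)}+N^{-1/4})\log N$. Since
$$r(s_k)\le r(t),\qquad \mathbb Eg_{R_{s_k}}^2\le\mathbb Eg_{R_t}^2+CN^{-2},$$
the statistics $D(R_{s_k})$ and $\Lambda(R_{s_k})$ obey the bounds claimed for $t$.

Next, $\mathbb E\Delta_k\le N^{-2}$, $\ \mathbb Eg_{\Delta_k}^2\le\mathbb E\Delta_k^2\le CN^{-2}$ and $\|g_{\Delta_k}\|_\infty\le C\sqrt{r(t)+N^{-2}}$. By (8) and (5), both $|\Lambda(\Delta_k)|$ and $U(\Delta_k)$ are at most $C\eta$.

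The remainder $R=R_t-R_{s_k}$ satisfies $|R|\le\Delta_k$. Therefore

$$
|\Lambda(R)|\le\Lambda(\Delta_k)+2N\mathbb E\Delta_k\le C\eta,\qquad|U(R)|\le U(\Delta_k)\le C\eta.
$$

By (5), also $|D(R)|\le C\eta$. The lemma follows by linearity. ∎

## Appendix B. Proof of Theorem 1

Let $q(t)=\sqrt t\,\|f_t\|_\infty$. Split the Fourier inversion integral for $f_t$ at $|\omega|=\Omega$. Using $|\varphi|\le1$ on the inner part and the Cauchy–Schwarz inequality on the outer part,

$$
\|f_t\|_\infty\le C\big(\Omega+\Omega^{1/2-j}\psi_j(t)^{1/2}\big).
$$

Take $\Omega=\psi_j(t)^{1/(2j+1)}$. Since $r(t)=2\sqrt{\pi t}\,\|f_t\|^2$ and $\int f_t=1$, we obtain the Gagliardo–Nirenberg bounds

$$
r(t)\le2\sqrt\pi\,q(t)\le C\big(S_j(t)/N\big)^{1/(2j+1)}. \tag{9}
$$

*Part 1.* Apply Lemma 2 with $L=K_j$. Then $P_j(t)=1+U(R_t)$ and $g_{R_t}=(-1)^j\phi_t^{(j)}*f_t^{(j)}/d_j(t)$. Because $|\phi_t^{(j)}|\le Ct^{-j/2}\phi_{2t}$, Jensen's inequality gives

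$$
N\mathbb Eg_{R_t}^2\le CNt^{j+1}\int(f_t^{(j)})^2f_{2t}\le Cq(t)S_j(t).
$$

Put $m=1+S_j(t)$. By (5), Lemma 2 and (9), simultaneously for all $t$,

$$
|P_j(t)-\mathbb EP_j(t)|\le C\log N\big(\sqrt{q(t)m}+N^{-1/4}\big)\le Cm\,N^{-1/(4j+2)}\log N.
$$

Finally, $|\mathbb EP_j(t)-m|\le m/N$.

*Part 2.* Now put $m=M(t)/V(t)\ge1$. Lemma 1(3) gives $S_2\le6m$, so (9) gives
$$r\le Cq\le C(m/N)^{1/5}.$$
We use the decomposition
$$\operatorname{ISE}(t)=B(t)+\|\hat f_t-f_t\|^2+2\langle\hat f_t-f_t,f_t-f\rangle.$$

With $L=K_0$, the second term is

$$
\|\hat f_t-f_t\|^2=V(t)\Big(1+D(R_t)-\frac2N\sum_ig_{R_t}(X_i)+r(t)\Big),
$$

where $0\le g_{R_t}\le C\sqrt{r(t)}$ by Appendix A.

With $L=\phi_2-\phi_1$, we have $g_{R_t}=\sqrt t\,\phi_t*(f_t-f)$, and the inner product equals $2\sqrt\pi\,V(t)\Lambda(R_t)$. For this kernel Jensen's inequality gives

$$
N\mathbb Eg_{R_t}^2\le Nt\int(f_t-f)^2f_t\le Cq(t)m.
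$$

Applying Lemma 2 to both kernels, we get

$$
|\operatorname{ISE}(t)-M(t)|\le CV(t)\log N\big(\sqrt{q(t)m}+N^{-1/4}\big)\le CM(t)N^{-1/10}\log N.
$$

*Part 3.* With the same $m$, $\ M-\operatorname{MISE}=rV\le C(m/N)^{1/5}V\le CN^{-1/5}M$. ∎

## Appendix C. Proof of Theorem 3

*Part 1.* We have

$$
S_2(u)=\frac43\Big(\frac u{t_*}\Big)^{5/2}\frac{\psi_2(u)}{\|f''\|^2}. \tag{10}
$$

For $j\ge3$, $S_j(u)$ is a constant multiple of $Nu^{5/2}\cdot u^{j-2}\psi_j(u)$. The last factor tends to zero with $u$, by dominated convergence. Hence $S_j(u)\to0$ uniformly for $u=O(t_*)$.

By Theorem 1 and the Borel–Cantelli lemma, almost surely $P_j/(1+S_j)\to1$ uniformly. It follows from (2) and (6) that the pilots of $t=\tau t_*$ satisfy $t_j/t\to b_j$ for $2\le j\le l+1$, uniformly in $\tau\in(0,2]$. Then (4) and (10) give

$$
\big(t/T(t)\big)^{5/2}\to\zeta+\tau^{5/2}\quad\text{uniformly in }\tau\in(0,2].
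$$

The first point at which the left side equals 1 therefore tends to $(1-\zeta)^{2/5}$.

*Part 2.* Put $h=\sqrt{t_\circ}\asymp N^{-1/5}$ and $Z_j(u)=h^{-1/2}(P_j-\mathbb EP_j)(ut_\circ)$ for $j\ge2$. Let $u$ range over a compact interval in $(0,\infty)$, and use (5) with $L=K_j$ and $t=ut_\circ$.

The density is bounded, and $\|g_{R_t}\|^2=\psi_{2j}(2t)/d_j(t)^2\le Ct^4\|f'''\|^2$. Therefore

$$
\mathbb E\Lambda(R_t)^2=O(Nh^8)=o(h),\qquad\mathbb ED(R_t)^2\le2\,\mathbb ER_t^2=O(h). \tag{11}
$$

Thus $\mathbb EZ_j(u)^2$ is bounded. The identity $uZ_j'=(j+\frac12)(Z_j-Z_{j+1})$ shows that $\mathbb E\int Z_j'(u)^2du$ is bounded too. The processes $Z_j$ are therefore asymptotically equicontinuous.

By part 1, the pilots of $\hat t$ satisfy $t_j/t_\circ\to b_j$. Since $\|f'''\|<\infty$, for $u=O(t_*)$ we have $\psi_2(u)=\|f''\|^2+O(h^2)$, and $S_j(u)=O(h^2)$ when $j\ge3$. It follows that

$$
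P_j(t_j)=1+\mathbf 1_{\{j=2\}}\tfrac43(t_2/t_*)^{5/2}+\sqrt h\,Z_j(b_j)+o_P(\sqrt h).
$$

Insert this into (4) with $T(\hat t)=\hat t$, and use $t_2/\hat t=b\prod_{j=3}^{l+1}P_j(t_j)^{-w_j}$. The result is

$$
\Big(\frac{\hat t}{t_*}\Big)^{5/2}=1-\zeta-\frac52\zeta\sqrt h\sum_{j=2}^{l+1}w_jZ_j(b_j)+o_P(\sqrt h).
$$

By (11), with $R(x,y)=H((x-y)/h)$, this becomes

$$
\frac{\hat t}{t_\circ}-1=-\frac\zeta{1-\zeta}D(R)+o_P(\sqrt h).
$$

Let $\tilde R$ be the centered kernel appearing in $D(R)$, and let $G(x,y)=\mathbb E\tilde R(x,X)\tilde R(y,X)$. Hall's theorem [8, Theorem 1] states that $D(R)/(2\mathbb E\tilde R^2)^{1/2}$ is asymptotically standard normal, provided that
$$\mathbb EG^2+N^{-1}\mathbb E\tilde R^4=o\big((\mathbb E\tilde R^2)^2\big).$$

Since $f$ is bounded, $g_R=O(h)$. A change of variables then gives $\mathbb E\tilde R^2\sim h\|f\|^2\|H\|^2$ and $\mathbb E\tilde R^4=O(h)$. Also
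$$|G(x,y)|\le Ch\,(|H|*|H|)((x-y)/h)+Ch^2,$$
so $\mathbb EG^2=O(h^3)$. Hall's condition holds because $h\to0$ and $Nh\to\infty$. ∎

## Appendix D. Proof of Theorem 4(2)

We construct a density whose risk has two separated minimizers, and then perturb it in both directions. By Theorem 1(3) we may work with $M$. For a large constant $\Omega$, let

$$
f^{[a]}(x)=\phi_1(x)\big(1+\sqrt a\,N^{-2/5}\sin(\Omega N^{1/5}x)\big),\qquad0\le a\le\Omega^2+1.
$$

These are densities for large $N$. Their even and odd parts remain orthogonal after smoothing, so

$$
m_a(\tau):=N^{4/5}M(\tau N^{-2/5})=m_0(\tau)+aJ_N(\tau).
$$

Here $J_N$ is increasing, $0\le J_N\le1$, and
$$J_N(\tau)\to\frac{(1-e^{-\Omega^2\tau/2})^2}{4\sqrt\pi}.$$
Also $m_0(\tau)\ge(4\pi\tau)^{-1/2}$ for all $\tau$, and $m_0(\tau)\le\tau^{-1/2}$ for $\tau\le1$.

If $\Omega$ is fixed large enough, these bounds imply the following for all large $N$.

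* For $a\in[1,\Omega^2]$, no minimizer of $m_a$ lies in $[1/\Omega,2/\Omega]$, because $\tau=1$ does better.
* For $a=1$, the same comparison places all minimizers to the right of this interval.
* For $a=\Omega^2$, comparison with $\tau=\Omega^{-2}$ places all minimizers to its left.

The minima of $m_a$ over the two sides are continuous in $a$. Hence some $a_N\in[1,\Omega^2]$ has global minimizers $\tau_-<1/\Omega$ and $\tau_+>2/\Omega$.

Put $a_\pm=a_N\pm\delta$ with $\delta=c'N^{-1/10}$, and let $\tau_0=3/(2\Omega)$. Then

$$
\begin{aligned}
m_{a_+}(\tau)-m_{a_+}(\tau_-)&\ge\delta\{J_N(\tau_0)-J_N(1/\Omega)\}&&\text{for }\tau\ge\tau_0,\\
m_{a_-}(\tau)-m_{a_-}(\tau_+)&\ge\delta\{J_N(2/\Omega)-J_N(\tau_0)\}&&\text{for }\tau\le\tau_0.
\end{aligned}
$$

Both differences in braces have positive limits, and $\inf m_{a_\pm}\le\Omega^2+2$. Choosing the wrong side of $\tau_0$ therefore costs a factor of at least $1+cN^{-1/10}$.

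The $\chi^2$ divergence between $f^{[a_+]}$ and $f^{[a_-]}$ is at most $C\delta^2N^{-4/5}=Cc'^2/N$. For small $c'$, the laws of the two samples are within $1/2$ in total variation. Under one of the two densities, any selector then chooses the wrong side with probability at least $1/4$. ∎
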